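# When Trivial Re-Weighting Is Not Trivial: Hardness and Approximation of PCA with Item Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the most direct way to make principal component analysis (PCA) attend to unpopular items: give each item a weight, and find the rank-$r$ orthogonal projection with the least weighted reconstruction error. Liu, Baek and Eliassi-Rad set this "trivial re-weighting" aside as non-convex and optimize a different objective. We ask how well it can be solved. Let $\kappa$ be the ratio of the largest weight to the smallest. We prove that the problem is NP-hard to approximate within $1+c(\kappa-1)^2/\kappa^{5/3}$, for an absolute constant $c>0$. This holds for binary interaction matrices with two popularity levels and popularity-based weights. It follows that error budgets for two groups of items cannot be met within any constant factor in polynomial time unless P = NP, although the same problem for two groups of users is tractable. We also give an algorithm with ratio $\min\{1+(\kappa-1)^2/(4\kappa),\ 20\sqrt\kappa\}$, whereas the standard spectral methods lose a factor linear in $\kappa$. The best achievable ratio is therefore $1+\Theta((\kappa-1)^2)$ for mild weights, and lies between the orders $\kappa^{1/3}$ and $\kappa^{1/2}$ for strong weights.

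## 1 Introduction

When a learning algorithm serves part of its data poorly, a common remedy is to give that part more weight in the loss. For PCA on a user-item matrix, weighting the users is computationally free: one rescales the rows and runs PCA. This paper shows that weighting the items is very different.

**Re-weighting items.** Liu, Baek and Eliassi-Rad [1] study PCA for collaborative filtering. A preference matrix $X$ is approximated by $\hat X=XP$, where the orthogonal projection $P$ serves as a symmetric item-item similarity matrix. They show that the leading components neglect unpopular items and specialize in popular ones. They consider the weighted error $\sum_jw_j\|X_{.j}-\hat X_{.j}\|^2$, and observe that the convex relaxation of PCA does not carry over to it. Their algorithm, *Item-Weighted PCA*, instead maximizes $\sum_jw_j\langle X_{.j},\hat X_{.j}\rangle$.

Non-convexity does not settle the matter, since PCA is itself non-convex. Can the weighted error be minimized efficiently? If not, how close can one get?

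**Contributions.**

1. We prove that the weighted error is hard to approximate.
   - (a) Two popularity levels with any fixed rational ratio suffice. The factor grows as $\kappa^{1/3}$, and a constant factor persists when the rank is polynomially smaller than the number of items.
   - (b) Fair PCA with error budgets for two *item* groups has no constant-factor approximation unless P = NP.
2. We give an algorithm, *Exchange PCA*, that returns a projection of rank exactly $r$.
   - (a) Its ratio is $O(\sqrt\kappa)$. Vanilla PCA and the rescaled singular value decomposition (SVD) have ratio $\Theta(\kappa)$, and Item-Weighted PCA has no finite ratio for this objective.
   - (b) For $\kappa\le2$, its excess error is optimal up to an absolute constant unless P = NP.

Section 2 reviews related work. Section 3 presents the hardness results and Section 4 the algorithm. Section 5 discusses implications and limitations. The proofs are in Appendix A.

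## 2 Related Work

We know of no earlier hardness result or approximation guarantee for this problem. Table 1 places it among its neighbors.

**Table 1.** Complexity of weighted and fair dimensionality reduction.

| Objective | Feasible set | Complexity |
|---|---|---|
| Weights on users | Projections | One SVD |
| Budgets for two user groups [3] | Projections | Polynomial |
| Weights on items [4] | All rank-$r$ matrices | One SVD |
| Weights on entries [5] | All rank-$r$ matrices | NP-hard |
| Weights on items (this paper) | Projections | Ratio between $\Omega(\kappa^{1/3})$ and $O(\kappa^{1/2})$ |
| Budgets for two item groups (this paper) | Projections | No constant ratio |

**Fair PCA.** Samadi et al. [2] proposed balancing reconstruction error across groups of users. Tantipongpipat et al. [3] solve the two-group case in polynomial time, and prove NP-hardness when the number of groups is part of the input. Their algorithm uses the fact that the error of a user group is affine in $P$. The error of an item group is quadratic in $P$.

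**Weighted low-rank approximation.** Arbitrary entrywise weights make low-rank approximation NP-hard [5]. Column weights are a classical easy case, because they can be absorbed into the data [4]. The resulting approximation applies an *oblique* projection to $X$, so it does not provide a symmetric similarity matrix. All the hardness in our problem comes from requiring the projection to be orthogonal.

**Quadratic optimization over projections.** Lai, Lim and Ye [6] prove that general quadratic objectives are NP-hard over the Grassmannian, and Tang et al. [7] study tractable and hard cases. Ayral et al. [8] analyze the related objective $\operatorname{tr}(BP)-\frac12\operatorname{tr}(APAP)$ and give conditions under which a convex relaxation solves it. Our objective is specified by only two positive semidefinite matrices, so hardness for general quadratics does not transfer to it.

**Techniques.** Our reduction uses gap 3-coloring [9] and explicit quantum expanders [10]. It also uses two standard devices from operator theory: the multiplicative-domain argument, and dilation of a matrix to one with two eigenvalues. The analysis of the rescaled SVD is an application of the matrix Kantorovich inequality [11]. The exchange step is patterned on the greedy algorithm for matroids.

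## 3 Hardness of Re-Weighting Items

### 3.1 Preliminaries

Let $X\in\mathbb R^{n\times m}$ have one row per user and one column per item. As in [1], the popularity of item $j$ is $p_j=\|X_{.j}\|_2$. We always scale the weights so that the smallest is $1$. Table 2 lists our notation.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $C=X^TX$ | item Gram matrix |
| $W=\operatorname{diag}(w_j)$ | weights, with $I\preceq W\preceq\kappa I$ |
| $r$ and $k=m-r$ | numbers of kept and discarded dimensions |
| $Q_V$ | orthogonal projection onto a subspace $V$ |
| $A_V=S^TAS$ | compression of $A$ to $V$, for an orthonormal basis $S$ of $V$ |

We describe a projection $P=I-Q_V$ by the subspace $V$ that it discards. Its weighted error is

$$\mathcal L(V)=\sum_jw_j\|X_{.j}-(XP)_{.j}\|^2=\|C^{1/2}Q_VW^{1/2}\|_F^2=\operatorname{tr}(C_VW_V).\tag{1}$$

We write $\mathrm{OPT}$ for the minimum of $\mathcal L(V)$ over subspaces of dimension $k$. Formula (1) also defines an instance $(C,W,k)$ when $W$ is not diagonal. Matrix norms without a subscript are operator norms.

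### 3.2 The Mechanism

Discarding a single unit vector $v$ costs its variance $v^TCv$ times its weight $v^TWv$. A direction can therefore be cheap for either of two reasons, and directions that are cheap for different reasons interfere.

Suppose that $u$ has variance $1/\kappa$ and weight $\kappa$, while $v$ has variance $1$ and weight $1$. Each costs $1$ alone. If they are orthogonal, their span costs at most $4$. If they meet at $45^\circ$, the projection onto their span contains the term $-\sqrt2\,vu^T$. This term pairs the variance of $v$ with the weight of $u$, and the cost becomes $(2+o(1))\kappa$.

A good solution must thus choose cheap directions of different kinds that are mutually orthogonal. We show that this packing problem is hard with four kinds. Four weight scales fit into $[1,\kappa]$ with consecutive ratio $\kappa^{1/3}$, which explains the exponent below.

### 3.3 Hardness with Two Popularity Levels

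**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix rational numbers $\gamma<0$ and $\theta>1$, and let $\kappa=\theta^{-\gamma/2}$. Consider binary matrices $X$ whose column sums take two values $n_0$ and $\theta n_0$, with weights $w_j\propto p_j^\gamma$.*

*(a) Given $X$, $r$ and $B>0$, it is NP-hard to distinguish $\mathrm{OPT}\le B$ from*
$$\mathrm{OPT}>\Big(1+c\,\frac{(\kappa-1)^2}{\kappa^{5/3}}\Big)B.$$

*(b) For every fixed $\epsilon>0$, the same holds on instances with $r\le m^\epsilon$, with the factor $1+c\min\{1,\kappa-1\}^2$.*

The theorem covers the choice $\gamma=-1$ made in [1]. Its proof is in Appendix A.1. It also settles the item analogue of two-group fair PCA.

**Corollary 2.** *Fix any $\alpha\ge1$. Given a binary matrix, a rank $r$, a partition of the items into two groups, and a budget for each group's squared reconstruction error, it is NP-hard to distinguish these cases:*

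- *some rank-$r$ orthogonal projection meets both budgets;*
- *every such projection exceeds one of the budgets by a factor greater than $\alpha$.*

The proof is in Appendix A.2.

## 4 Our Proposed Algorithm: Exchange PCA

### 4.1 Algorithm Description

The algorithm packs two kinds of cheap directions, for which the interference can be managed. Set $\omega=\sqrt\kappa/2$. For a level $\lambda>0$, the two kinds are as follows.

- The *low-variance space* $H_\lambda$ is spanned by the eigenvectors of $C$ with eigenvalue at most $\lambda/\omega$.
- A subspace is *$\lambda$-light* if $F_\lambda=C/\lambda+W/\omega-2I$ is negative definite on it.

Let $n_-(F|U)$ be the number of negative eigenvalues of the compression of $F$ to $U$, and define

$$\nu(\lambda)=\dim H_\lambda+n_-(F_\lambda|H_\lambda^\perp).$$

Call $(V_0,V_1)$ a *$\lambda$-pair* if $V_0$ is $\lambda$-light, $V_1\subseteq H_\lambda$, and $V_0\perp V_1$. Its *size* is $\dim V_0+\dim V_1$. A $\lambda$-pair remains a pair at every higher level.

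**Lemma 3 (Exchange).** *From a $\lambda$-pair $(V_0,V_1)$ of size less than $\nu(\lambda)$, one can compute a $\lambda$-pair $(V_0',V_1')$ whose size is larger by one, such that $V_i\cap V_i'$ has codimension at most one in $V_i'$ for $i=0,1$.*

So the pair grows while each part acquires at most one new direction.

We also use a baseline, the *rescaled SVD*. It takes a best rank-$r$ approximation of $XW^{1/2}$, multiplies it by $W^{-1/2}$, and projects orthogonally onto an $r$-dimensional space containing the rows of the result.

**Exchange PCA.**

1. Let $T$ be the sum of the $k$ smallest eigenvalues of $C$. If $T=0$, return Vanilla PCA. Otherwise set $\lambda=T/(4k)$ and $V_0=V_1=\{0\}$.
2. Repeat until the pair has size $k$: if its size is less than $\nu(\lambda)$, apply Lemma 3; otherwise multiply $\lambda$ by $9/8$.
3. Return the better of $I-Q_{V_0\oplus V_1}$ and the rescaled SVD.

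As is customary for PCA, we treat an eigendecomposition as an exact operation.

**Theorem 4.** *For every real matrix $X$ and all weights in $[1,\kappa]$, Exchange PCA returns a rank-$r$ orthogonal projection with weighted error at most*
$$\min\Big\{1+\frac{(\kappa-1)^2}{4\kappa},\ 20\sqrt\kappa\Big\}\cdot\mathrm{OPT}.$$
*After forming $C$, it uses $O(m+\log\kappa)$ eigendecompositions and products of matrices of order at most $m$.*

Lemma 3 and Theorem 4 are proved in Appendix A.3.

### 4.2 Theoretical Comparison with Baselines

**Theorem 5.** *Fix $\kappa>1$. Over instances with weights in $[1,\kappa]$, the worst-case approximation ratio for (1) is exactly $\kappa$ for Vanilla PCA, exactly $(\kappa+1)^2/(4\kappa)$ for the rescaled SVD, and infinite for Item-Weighted PCA.*

The proof is in Appendix A.4. The last statement concerns Item-Weighted PCA without its optional error constraint. It does not conflict with [1], where that objective is not intended to minimize reconstruction error.

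## 5 Discussion

**Implications for item fairness.** Theorem 1 justifies the decision in [1] to change the objective: unless P = NP, no efficient reformulation of the weighted error exists. Corollary 2 shows that guarantees for user-side fair PCA cannot be carried over to items, even for one popular and one unpopular group. Mild weights are nevertheless benign. At $\kappa=2$, Theorem 4 gives a ratio of $9/8$.

**Limitations.** We have not determined the optimal exponent for large $\kappa$, which lies between $1/3$ and $1/2$. The $\kappa^{1/3}$ lower bound uses a large rank. For $r\le m^\epsilon$ we prove only the constant factor of Theorem 1(b). The constants are not optimized, and $20\sqrt\kappa$ improves on the guarantee of the rescaled SVD only when $\kappa$ exceeds about $6400$. Finally, these are worst-case results about reconstruction error, and we make no claim about recommendation accuracy.

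## 6 Conclusions

Item weights make PCA hard to approximate, even on binary data with two popularity levels. The cause is interference between directions of low variance and directions of low weight. Four kinds of such directions encode graph coloring, while two kinds admit an exchange algorithm. This determines the order of the best excess error for mild weights, and reduces the loss for strong weights from order $\kappa$ to order $\sqrt\kappa$.

## A Proofs

### A.1 Proof of Theorem 1

We use two published results.

**Fact A** [9]. There is $\epsilon_0>0$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs from *far* ones, in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.

**Fact B** [10]. In every odd dimension there are explicit unitaries $U_1,\dots,U_8$ such that $\|\frac18\sum_iU_iYU_i^*\|_F\le\frac{5\sqrt2}{8}\|Y\|_F$ for all traceless $Y$. They are products of Fourier, shift and diagonal phase matrices.

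All real matrices constructed below can be computed to inverse-polynomial accuracy in polynomial time. This suffices for the rounding in A.1.3.

#### A.1.1 A packing problem with four blocks

For a block matrix $E$, let $\operatorname{off}(E)=\sum_{a\ne b}\|E_{ab}\|_F^2$.

**Lemma 6.** *There is an absolute constant $\delta>0$ with the following property. From a 5-regular graph one can construct an integer $k$ and a symmetric matrix $M$ of polynomial size. The matrix has $4\times4$ blocks, each of norm at most $1$, and its diagonal blocks vanish. With $G=I+M/6$:*

*(i) if the graph is 3-colorable, some $Y$ with $Y^TGY=I_k$ has $\operatorname{off}(YY^T)=0$;*

*(ii) if the graph is far, every $Y$ with $Y^TGY=I_k$ has $\operatorname{off}(YY^T)\ge\delta k$.*

*Proof.* Let the graph have $s$ vertices and adjacency matrix $\mathcal A$. Let $h$ be the least power of two with $h\ge s$, and set $d=2(h+1)$ and $N=sd$.

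Identify $\mathbb R^d$ with $\mathbb C^{h+1}$. Let $O_1,\dots,O_8$ be the unitaries of Fact B, let $O_9$ be multiplication by $\sqrt{-1}$, and let $O_{10}$ be complex conjugation. These are real orthogonal matrices. For an absolute constant $c_0$, every real $d\times d$ matrix $Y$ satisfies

$$\Big\|Y-\frac{\operatorname{tr}Y}{d}I\Big\|_F^2\le c_0\sum_{i=1}^{10}\|[Y,O_i]\|_F^2.\tag{2}$$

To see this, let $\eta^2$ be the sum on the right. The matrix $(Y+O_9YO_9^{-1})/2$ is complex-linear and within $\eta/2$ of $Y$. By Fact B it is within $O(\eta)$ of some $\alpha I+\beta O_9$. Since $[\alpha I+\beta O_9,O_{10}]=2\beta O_9O_{10}$, we also have $\|\beta O_9\|_F=O(\eta)$. This proves (2).

Assign to the vertices $v$ distinct rows of a Hadamard matrix of order $2h$, padded with two ones to give $\chi_v\in\{\pm1\}^d$. Then $\|\chi_u-\chi_v\|^2=4h\ge d$ for $u\ne v$. Let $D=\bigoplus_v\operatorname{diag}(\chi_v)$.

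We construct $M$ in four steps, with $k=135N$. Exact solutions will pass forward through the steps, which proves (i).

For (ii), suppose that no $\delta$ works. Then there is a sequence of far graphs and feasible matrices $Y$ with $\operatorname{off}(YY^T)/N\to0$. Along this sequence, write $A\approx B$ if $\|A-B\|_F^2=o(N)$. All matrices will have $O(N)$ rows and columns and bounded norm. Hence $\approx$ respects sums, products and taking blocks, and it preserves traces up to $o(N)$. An *approximate solution* of a system is a sequence of bounded norm that satisfies it with $\approx$ in place of equality. We show that approximate solutions pass backward through the steps, which gives a contradiction.

We use one observation twice. For orthogonal matrices $O$ and $O'$,

$$Z^TZ\approx I\ \text{ and }\ Z^TO'Z\approx O\quad\Longrightarrow\quad O'Z\approx ZO.\tag{3}$$

Indeed, $\|O'Z-ZO\|_F^2=2\operatorname{tr}(Z^TZ)-2\operatorname{tr}(O^TZ^TO'Z)=o(N)$.

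**Step 1: from colorings to fifteen equations.** The unknown is a $3N\times N$ matrix $Z$ with square blocks $Z_1,Z_2,Z_3$. The system is

$$Z^TB_aZ=A_a\qquad(a=0,\dots,14).\tag{S1}$$

The pairs $(A_a,B_a)$ are:

- $(I_N,I_{3N})$, for $a=0$;
- $\frac1{10}(O,\ I_3\otimes O)$, for the eleven matrices $O\in\{I_s\otimes O_1,\dots,I_s\otimes O_{10},D\}$;
- $\frac1{10}(0,\ e_je_j^T\otimes\mathcal A\otimes I_d)$, for $j=1,2,3$.

Note that $\|B_a\|\le1/2$ for $a\ne0$. If $z_1,z_2,z_3$ are the indicator vectors of the classes of a proper coloring, then $Z_j=\operatorname{diag}(z_j)\otimes I_d$ solves (S1).

Conversely, take an approximate solution. By (3), $[Z_j,O]\approx0$ for all eleven matrices $O$. Applying (2) to each $d\times d$ block gives $Z_j\approx y_j\otimes I_d$. Here $y_j$ is the matrix of normalized block traces, so $\|y_j\|\le\|Z_j\|$. Moreover,

$$\|[y_j\otimes I_d,D]\|_F^2=\sum_{u,v}y_j(u,v)^2\|\chi_u-\chi_v\|^2\ge d\sum_{u\ne v}y_j(u,v)^2.$$

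Thus $Z_j\approx\operatorname{diag}(z_j)\otimes I_d$, where $z_j$ is the diagonal of $y_j$. The first equation and the last three now give

$$\sum_v\Big(\sum_jz_j(v)^2-1\Big)^2=o(s),\qquad\sum_j\sum_{u,v}\mathcal A_{uv}\,z_j(u)^2z_j(v)^2=o(s).$$

Give $v$ a color $j$ that maximizes $z_j(v)^2$. By the first estimate, this maximum is at least $1/4$ for all but $o(s)$ vertices. By the second estimate and the degree bound, only $o(s)$ edges are monochromatic. So (S1) has no approximate solution along a sequence of far graphs.

**Step 2: from fifteen equations to three.** Let $\Pi$ be the cyclic shift on $\mathbb R^{15}$. The unknown is a $45N\times15N$ matrix $Z'$, and the system is

$$Z'^TB_i'Z'=A_i'\qquad(i=1,2,3).\tag{S2}$$

The pairs $(A_i',B_i')$ are $(I,I)$, $(\Pi\otimes I_N,\Pi\otimes I_{3N})$ and $(\bigoplus_aA_a,\bigoplus_aB_a)$. If $Z$ solves (S1), then $I_{15}\otimes Z$ solves (S2).

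Conversely, take an approximate solution with $3N\times N$ blocks $Z'_{ab}$. Subtracting the $(0,0)$ block of the third equation from that of the first gives

$$\sum_{a\ne0}Z_{a0}'^T(I-B_a)Z'_{a0}\approx0.$$

Taking traces and using $\|B_a\|\le1/2$ shows that $Z'_{a0}\approx0$ for $a\ne0$. By (3) and the second equation, $Z'_{a+1,b+1}\approx Z'_{ab}$, with indices modulo $15$. Hence $Z'\approx I_{15}\otimes Z'_{00}$. By the third equation, $Z'_{00}$ approximately solves (S1).

**Step 3: making the equations homogeneous.** Let $K_i=(-A_i')\oplus B_i'$. These matrices have order $\ell=60N$ and norm at most $1$. The unknown is an $\ell\times15N$ matrix $S$, and the system is

$$S^TS=I,\qquad S^TK_iS=0\quad(i=1,2,3).\tag{S3}$$

If $Z'$ solves (S2), then stacking $I/\sqrt2$ on $Z'/\sqrt2$ solves (S3).

Conversely, let an approximate solution have top block $S_1$, which is square, and bottom block $S_2$. From $S^TS\approx I$ and $S^TK_1S\approx0$ we get $S_1^TS_1\approx I/2$. Since $S_1$ is square, $S_1S_1^T\approx I/2$ as well. Then $Z'=2S_2S_1^T$ satisfies

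$$Z'^TB_i'Z'\approx4S_1S_1^TA_i'S_1S_1^T\approx A_i'.$$

**Step 4: four blocks.** The blocks of $M$ have sizes $\ell,\ell,\ell,2\ell$. Set $M_{12}=K_1$, $M_{13}=K_2$ and $M_{23}=K_3$. Let $(M_{41}\ M_{42}\ M_{43})$ be the matrix of the map

$$\Phi(x_1,x_2,x_3)=\tfrac12(x_1-x_2,\ x_2-x_3).$$

The other off-diagonal blocks are determined by symmetry. Let $k=2\ell+15N=135N$. Since $\|M\|\le3$, we have $\frac12I\preceq G\preceq\frac32I$.

Suppose $S$ solves (S3), and let $V$ be its range. Choose the subspace $V$ in each of the first three blocks, and $V^\perp\oplus V^\perp$ in the fourth. The dimensions sum to $k$. A block-diagonal orthonormal basis $Y$ of this sum satisfies $Y^TMY=0$. This proves (i).

Conversely, suppose that $Y^TGY=I_k$ and that $E=YY^T$ has $\operatorname{off}(E)=o(N)$. We have $\|E\|\le2$, $EGE=E$ and $\operatorname{tr}(EG)=k$. Reading $EGE=E$ block by block gives

$$E_{aa}^2\approx E_{aa},\qquad E_{aa}M_{ab}E_{bb}\approx0.$$

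Round the eigenvalues of $E_{aa}$ to $\{0,1\}$. Since $\operatorname{dist}(x,\{0,1\})\le2|x^2-x|$, this yields orthogonal projections $R_a\approx E_{aa}$. They satisfy $R_aM_{ab}R_b\approx0$ and $\sum_a\operatorname{rank}R_a=k+o(N)$.

Put $R=R_1\oplus R_2\oplus R_3$. The subspace $\{x\in\operatorname{ran}R:\Phi x\in\operatorname{ran}R_4\}$ has dimension at least

$$\operatorname{rank}R-(2\ell-\operatorname{rank}R_4)=15N-o(N).$$

Form a matrix $U$ with $15N$ columns from orthonormal vectors of this subspace, adding $o(N)$ zero columns if necessary. Then $U^TU\approx I$ and $\Phi U=R_4\Phi RU\approx0$. So the three blocks of $U$ satisfy $U^{(1)}\approx U^{(2)}\approx U^{(3)}$. Also,

$$U^{(a)T}M_{ab}U^{(b)}=U^{(a)T}R_aM_{ab}R_bU^{(b)}\approx0.$$

Therefore $\sqrt3\,U^{(1)}$ approximately solves (S3). Steps 3, 2 and 1 now give a contradiction, which proves (ii). ∎

#### A.1.2 From blocks to weights

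**Lemma 7.** *Fix $t>0$, and put $\rho=(1+t)^{1/3}$ and $\tau=(\rho-1)^2/\rho$. From $(G,k)$ one can construct matrices with $\frac1{9(1+t)}I\preceq C\preceq3I$ and $I\preceq W\preceq(1+18t)I$ such that:*

*(i) The instance $(C,W,k)$ has optimum at most $k$ if the graph is 3-colorable, and at least $(1+\delta\tau/16)k$ if it is far.*

*(ii) If $t$ is at most an absolute constant $t_0>0$, then for every $z\ge0$ the same holds for $(C\oplus0_z,\ W\oplus I_z,\ k+z)$, with $32$ in place of $16$.*

*Proof.* Let $\rho_a=\rho^{a-1}$ for $a=1,\dots,4$, and let $\Lambda=\bigoplus_a\rho_aI$. Define $\Gamma$ by $\Gamma_{ab}=2G_{ab}/(\rho_a+\rho_b)$, so that $\Lambda\Gamma+\Gamma\Lambda=2G$. The matrix $\Lambda^{1/2}\Gamma\Lambda^{1/2}$ has identity diagonal blocks and off-diagonal blocks of norm at most $1/6$. Hence

$$\tfrac12\Lambda^{-1}\preceq\Gamma\preceq\tfrac32\Lambda^{-1}.\tag{4}$$

With $\sigma=\min\{3,1+9t\}$, set

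$$C=\sigma^{-1}G^{-1/2}\Gamma G^{-1/2},\qquad W=\sigma\,G^{-1/2}\Lambda\Gamma\Lambda G^{-1/2}.$$

*Spectral bounds.* The bounds on $C$ follow from (4), as does $W/\sigma\succeq I/3$. The $(a,b)$ blocks of $\Gamma-G$ and of $\Lambda\Gamma\Lambda-G$ are multiples of $G_{ab}$ by scalars of absolute value at most $t$. So both matrices have norm at most $3t/2$, and

$$\|\sigma C-I\|\le3t,\qquad\|W/\sigma-I\|\le3t.\tag{5}$$

Checking the cases $t\le2/9$ and $t\ge2/9$ gives $\sigma\max\{1-3t,1/3\}\ge1$ and $\sigma(1+3t)\le1+18t$. These are the bounds on $W$.

*Proof of (i).* The substitution $Y=G^{-1/2}S$ matches orthonormal bases $S$ of $k$-dimensional subspaces $V$ with solutions of $Y^TGY=I_k$. Put $E=YY^T$ and

$$\Theta=(\Gamma^{1/2}Y)(\Gamma^{1/2}\Lambda Y)^T.$$

Then $\mathcal L(V)=\|\Theta\|_F^2$. The nonzero eigenvalues of $\Theta$ are those of $Y^T\Lambda\Gamma Y$. This matrix equals $I+J$ with $J$ skew-symmetric, because $\Lambda\Gamma+\Gamma\Lambda=2G$. Consequently,

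$$\mathcal L(V)=\operatorname{tr}(\Theta^2)+\tfrac12\|\Theta-\Theta^T\|_F^2=k-\|J\|_F^2+\tfrac12\|\Theta-\Theta^T\|_F^2.\tag{6}$$

By Schur's inequality, $\|\Theta\|_F^2$ is at least the sum of the squared moduli of the eigenvalues of $\Theta$. Since $I+J$ is normal, that sum is $k+\|J\|_F^2$. Averaging this bound with (6) gives

$$\mathcal L(V)\ge k+\tfrac14\|\Theta-\Theta^T\|_F^2.\tag{7}$$

Now $\Theta-\Theta^T=\Gamma^{1/2}[E,\Lambda]\Gamma^{1/2}$. This vanishes when $E$ is block diagonal, and then (6) gives $\mathcal L(V)\le k$. In general, (4) gives

$$\|\Theta-\Theta^T\|_F^2\ge\frac14\sum_{a\ne b}\frac{(\rho_a-\rho_b)^2}{\rho_a\rho_b}\|E_{ab}\|_F^2\ge\frac\tau4\operatorname{off}(E).$$

Together with (7) and Lemma 6, this proves (i).

*Proof of (ii).* For a 3-colorable graph, discard $V\oplus\mathbb R^z$, where $V$ is optimal in (i).

For a far graph, let $V'$ have dimension $k+z$. It contains a $k$-dimensional subspace $V$ supported on the original coordinates. On those coordinates, the principal block of $Q_{V'}$ is $Q_V+\Delta$, where $\Delta$ is symmetric and $\Delta Q_V=0$. Hence

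$$\begin{aligned}\mathcal L(V')&\ge\|C^{1/2}(Q_V+\Delta)W^{1/2}\|_F^2\\&=\mathcal L(V)+2\operatorname{tr}\big(\Delta(C-I)Q_V(W-I)\big)+\|C^{1/2}\Delta W^{1/2}\|_F^2.\end{aligned}$$

For small $t$, (5) bounds the last two terms below by

$$-O(t^2)\sqrt k\,\|\Delta\|_F+\tfrac12\|\Delta\|_F^2\ge-O(t^4)k.$$

Since $\tau=\Theta(t^2)$ as $t\to0$, this loss is at most $\delta\tau k/32$ once $t\le t_0$. ∎

#### A.1.3 From weights to binary interactions

For part (a) of the theorem, take $t=(\kappa-1)/18$ and $z=0$. For part (b), take $t=\min\{t_0,(\kappa-1)/18\}$, with $z$ chosen below. In both cases $I\preceq W\preceq\kappa I$. Let $q$ be the order of $C$, and fix a constant $\xi>0$ that is sufficiently small relative to $\min\{1,\delta\tau\}$.

**Rounding.** The optimum is unchanged when $C$ and $W$ are rotated together, and it is monotone in each of them in the semidefinite order. Their eigenvalues lie between positive constants. We may therefore diagonalize $W$ numerically, round its eigenvalues, and round $\frac b2C^{1/2}$ entrywise, for a polynomially large integer $b$. Up to a known scaling and a factor $1\pm\xi$ in the optimum, uniformly in $z$, we may assume that

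$$W=\operatorname{diag}\big(1+(\kappa-1)a_j/b\big),\qquad C=A^TA/b.$$

Here $a_j\in\{1,\dots,b\}$, and $A$ is an integer matrix with entries in $[-b,b]$. Let $\mathrm{OPT}'$ be the optimum of $(C\oplus0_z,\ W\oplus I_z,\ k+z)$.

**Items.** Create items $(j,\pm,i)$ for $j\le q$ and $i\le b$, and $z+1$ extra items. Call $(j,\pm,i)$ unpopular if $i\le a_j$, and call all other items popular. Let $\tilde W$ give weight $\kappa$ to unpopular items and weight $1$ to popular items.

Define a matrix $\Psi$ with $q+z$ orthonormal columns. For $j\le q$, column $j$ has entry $\pm1/\sqrt{2b}$ on each item $(j,\pm,i)$ and is zero elsewhere. The last $z$ columns span the zero-sum vectors on the extra items. Then $\Psi^T\tilde W\Psi=W\oplus I_z$.

**Users.** The binary matrix $X$ has three kinds of rows.

1. For each row $\alpha$ of $A$ and of $-A$, one user likes the items $(j,\operatorname{sign}\alpha_j,i)$ with $i\le|\alpha_j|$. These rows form a matrix $X_0$ with $\Psi^TX_0^TX_0\Psi=C\oplus0_z$.
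2. For all $j,i,i'$, there are $n_1$ users who like exactly $(j,+,i)$ and $(j,-,i')$. Another $n_1$ users like exactly the extra items. We take $n_1$ polynomially large, with $n_1\ge9\kappa\|X_0\|_F^2/\xi^2$.
3. At this point $(j,+,i)$ and $(j,-,i)$ have equal column sums. Choose an integer $n_0$ of polynomial size that is at least every column sum, with $\theta n_0$ integral. Add copies of the users of kind 2 with $i=i'$, and of the users of the extra items, until unpopular items have $n_0$ users and popular items have $\theta n_0$.

The weights $p_j^\gamma$ are now proportional to $\tilde W$.

Rows of kinds 2 and 3 annihilate $\Psi$. For each $j$, the rows of kind 2 contribute the Gram matrix

$$n_1\begin{pmatrix}bI&\mathbf 1\mathbf 1^T\\\mathbf 1\mathbf 1^T&bI\end{pmatrix}.$$

Its kernel is spanned by column $j$ of $\Psi$, and its other eigenvalues are at least $n_1$. On the extra items they contribute $n_1\mathbf 1\mathbf 1^T$. Thus

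$$\Psi^TX^TX\Psi=C\oplus0_z,\qquad X^TX\succeq n_1(I-\Psi\Psi^T).$$

Set $r=m-(k+z)=2bq+1-k$.

**Comparing the optima.** Subspaces of the range of $\Psi$ show that $\mathrm{OPT}\le\mathrm{OPT}'$.

Conversely, let $\tilde S$ be an orthonormal basis of an optimal discarded subspace for $X$. Then

$$n_1\|(I-\Psi\Psi^T)\tilde S\|_F^2\le\|X\tilde S\|_F^2\le\mathrm{OPT}\le\mathrm{OPT}'.$$

Let $S$ be an orthonormal polar factor of $\Psi^T\tilde S$, whose singular values we call $\sigma_i\in[0,1]$. We have

$$\|\tilde S-\Psi S\|_F^2=2\sum_i(1-\sigma_i)\le2\sum_i(1-\sigma_i^2)\le2\,\mathrm{OPT}'/n_1.$$

So the projections onto the ranges of $\tilde S$ and $\Psi S$ differ by at most $3\sqrt{\mathrm{OPT}'/n_1}$ in Frobenius norm. It follows that

$$\sqrt{\mathrm{OPT}}\ge\|X_0\tilde S\tilde S^T\tilde W^{1/2}\|_F\ge\sqrt{\mathrm{OPT}'}\Big(1-3\|X_0\|\sqrt{\kappa/n_1}\Big)\ge(1-\xi)\sqrt{\mathrm{OPT}'}.$$

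By Lemma 7 and the choice of $\xi$, the optima for 3-colorable and far graphs are separated by a factor greater than $1+\delta\tau/64$, at a computable threshold $B$.

Finally, $\rho-1\ge t/(3\rho^2)$, so $\tau\ge t^2/(9\rho^5)$. In part (a), $\rho^3\le\kappa$ gives $\tau\ge(\kappa-1)^2/(54^2\kappa^{5/3})$. In part (b), $\tau=\Omega(\min\{1,\kappa-1\}^2)$. The rank $r$ does not depend on $z$, so a polynomially large $z\ge r^{1/\epsilon}$ ensures $r\le m^\epsilon$. Fact A completes the proof. ∎

### A.2 Proof of Corollary 2

Apply Theorem 1(a) with $\gamma=-2$ and an integer $\theta=\kappa$ so large that the gap exceeds $2\alpha$. Give the popular items the budget $B$ and the unpopular items the budget $B/\kappa$. A projection with weighted error at most $B$ meets both budgets. A projection that meets both within a factor $\alpha$ has weighted error at most $2\alpha B$. ∎

### A.3 Proofs for Exchange PCA

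We use a standard extension property. If a symmetric form $F$ is negative definite on $V\subseteq U$, then $V$ extends to a negative definite subspace of $U$ of any dimension between $\dim V$ and $n_-(F|U)$. Indeed, $U$ is the direct sum of $V$ and its $F$-orthogonal complement in $U$, and one diagonalizes $F$ on that complement.

#### A.3.1 Proof of Lemma 3

Write $H=H_\lambda$, $F=F_\lambda$, $U=V_1^\perp$ and $a=\dim V_0$. If $n_-(F|U)>a$, extend $V_0$ by one dimension inside $U$ and keep $V_1$.

Otherwise $n_-(F|U)=a$. Choose a light subspace $R\subseteq H^\perp$ of dimension $b=n_-(F|H^\perp)$. Since $H^\perp\subseteq U$, it extends to a light subspace $R+R'\subseteq U$ of dimension $a$, with $\dim R'=a-b$.

The hypothesis says that $a+\dim V_1<\dim H+b$. Therefore

$$\dim(H\cap U)=\dim H-\dim V_1>\dim R'.$$

So some unit vector $u\in H\cap U$ is orthogonal to $R'$. It is also orthogonal to $R$, because $R\subseteq H^\perp$. Hence $n_-(F|U\cap u^\perp)\ge a$.

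Set $V_1'=V_1\oplus\operatorname{span}(u)$. The light subspace $V_0\cap u^\perp$ has dimension at least $a-1$. Extend it to a light subspace $V_0'\subseteq U\cap u^\perp$ of dimension $a$. The pair $(V_0',V_1')$ has the required properties, and computing it takes $O(1)$ eigendecompositions. ∎

#### A.3.2 Counting cheap directions

**Lemma 8.** *There is a nonincreasing function $e\ge0$ on $(0,\infty)$ such that $\nu(\lambda)\ge k-e(\lambda)$ and $\int_0^\infty e(\lambda)\,d\lambda\le2\,\mathrm{OPT}$.*

*Proof.* Let $V$ be optimal, and put $Z=C^{1/2}Q_VW^{1/2}$. Let $e_1(\lambda)$ and $e_2(\lambda)$ count the eigenvalues of $C_V$ and of $ZZ^T$, respectively, that are at least $\lambda$. Their integrals are $\operatorname{tr}C_V\le\mathrm{OPT}$ and $\|Z\|_F^2=\mathrm{OPT}$. Set $e=e_1+e_2$.

The matrix $C$ is invertible on $H_\lambda^\perp$. For $v\in V\cap H_\lambda^\perp$, put $y=C^{-1/2}v$. Then

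$$\|y\|^2\le(\omega/\lambda)\|v\|^2,\qquad Z^Ty=W^{1/2}Q_Vv=W^{1/2}v.$$

Require $v$ to be orthogonal to the top $e_1(\lambda)$ eigenvectors of $C_V$, and $y$ to be orthogonal to the top $e_2(\lambda)$ eigenvectors of $ZZ^T$. These are $e(\lambda)$ linear conditions on $v$. Every nonzero $v$ that meets them satisfies

$$v^TCv<\lambda\|v\|^2,\qquad v^TWv=\|Z^Ty\|^2\le\lambda\|y\|^2\le\omega\|v\|^2.$$

So $H_\lambda^\perp$ contains a light subspace of dimension at least $k-\dim H_\lambda-e(\lambda)$. ∎

#### A.3.3 Proof of Theorem 4

The first bound in the theorem is that of the rescaled SVD, proved in A.4. If $T=0$, Vanilla PCA has zero error. Assume that $T>0$, and note that $T\le\mathrm{OPT}$ because $W\succeq I$.

**Running time.** The $k$ smallest eigenvalues of $C$ are each at most $T$. So $\nu(\lambda)\ge k$ once $\lambda\ge\omega T$. The algorithm therefore makes $k$ exchanges and $O(\log(2k\kappa))$ changes of level.

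**Sum of the levels.** Let $\lambda_i=(9/8)^iT/(4k)$, and let $\Sigma$ be the sum of the levels at which the $k$ exchanges occur. The algorithm leaves level $\lambda_i$ only when the pair has size at least $\nu(\lambda_i)$. By Lemma 8, at most $e(\lambda_i)$ exchanges occur at higher levels. Hence

$$\Sigma\le k\lambda_0+\sum_{i\ge0}(\lambda_{i+1}-\lambda_i)e(\lambda_i)\le\frac T4+\frac98\int_0^\infty e(\lambda)\,d\lambda\le\frac52\,\mathrm{OPT}.$$

The middle step uses $\lambda_{i+1}-\lambda_i=\frac98(\lambda_i-\lambda_{i-1})$ and the monotonicity of $e$.

**Error.** An exchange at level $\lambda$ keeps a subspace of each part and adds at most one orthogonal unit vector to it. That vector has variance at most $2\lambda$ in $V_0$, and at most $\lambda/\omega$ in $V_1$. At termination, therefore,

$$\operatorname{tr}C_{V_0}\le2\Sigma,\qquad\operatorname{tr}C_{V_1}\le\Sigma/\omega.$$

Lightness gives $W_{V_0}\preceq2\omega I$, and we always have $W_{V_1}\preceq\kappa I$. With $\omega=\sqrt\kappa/2$, formula (1) shows that $\mathcal L(V_0)$ and $\mathcal L(V_1)$ are both at most $2\sqrt\kappa\,\Sigma$.

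Since $V_0\perp V_1$, we have $Q_{V_0\oplus V_1}=Q_{V_0}+Q_{V_1}$. The triangle inequality in (1) gives

$$\mathcal L(V_0\oplus V_1)\le8\sqrt\kappa\,\Sigma\le20\sqrt\kappa\ \mathrm{OPT}.\qquad∎$$

### A.4 Proof of Theorem 5

**Vanilla PCA.** Its weighted error is at most $\kappa T\le\kappa\,\mathrm{OPT}$. For tightness, take $r=1$, $C=\operatorname{diag}(1,1+\xi)$ and $W=\operatorname{diag}(\kappa,1)$, with $\xi\downarrow0$. It discards $e_1$ at cost $\kappa$, while discarding $e_2$ costs $1+\xi$.

**Rescaled SVD.** Let $\tilde XW^{1/2}$ be the chosen best rank-$r$ approximation of $XW^{1/2}$. Then $\|(X-\tilde X)W^{1/2}\|_F^2\le\mathrm{OPT}$. The discarded subspace $V$ satisfies $\tilde XQ_V=0$, so

$$\mathcal L(V)=\|(X-\tilde X)Q_VW^{1/2}\|_F^2\le\mathrm{OPT}\cdot\|W^{-1/2}Q_VW^{1/2}\|^2.$$

The last factor is the largest eigenvalue of $W_V^{1/2}(W^{-1})_VW_V^{1/2}$. Since $\kappa W^{-1}\preceq(1+\kappa)I-W$, it is at most

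$$\max_x\frac{x(1+\kappa-x)}{\kappa}=\frac{(\kappa+1)^2}{4\kappa}=1+\frac{(\kappa-1)^2}{4\kappa}.$$

For tightness, take $r=1$ and $W=\operatorname{diag}(\kappa,1)$. Let $v$ be the unit vector along $W^{-1/2}(1,1)^T$, and let $C=W^{-1/2}(I-\xi vv^T)W^{-1/2}$. The method discards the line through $(1,1)^T$, at a cost that tends to $(1+1/\kappa)(1+\kappa)/4$ as $\xi\downarrow0$. Discarding $e_2$ costs at most $1$.

**Item-Weighted PCA.** Take $r=1$, the single row $x^T=(1,2)$, and any weights $w_1\ne w_2$. Then $\mathrm{OPT}=0$. The method maximizes $(u^Tx)(u^TWx)$ over unit vectors $u$. The maximizer bisects the angle between $x$ and $Wx$, so it is not parallel to $x$, and the weighted error is positive. ∎
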